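# Counting statistics of the confined 1d short-range Riesz gas: an elementary proof of the large deviation form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ particles in a one-dimensional harmonic trap at fixed positive temperature, repelling through the potential $|x|^{-k}$ with $k>1$. Kethepalli *et al.* used a field theory to compute the large deviation function of the number of particles in a centred box whose size is proportional to that of the gas. We give a short, self-contained proof of their formula. It applies the inequalities of Young and Hölder to the interval between two particles, and uses no functional integral, $\Gamma$-convergence or compactness argument. The error bound is uniform over all values of the count. The same two estimates give the conditioned density profiles and the large deviations of the index. For boxes smaller than the gas, we recover the third-order phase transition and prove the Gaussian form for moderate deviations. We do not prove a central limit theorem.

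## 1 Introduction

The full counting statistics (FCS) of a many-particle system is the distribution of the number of particles in a given region. It measures how strongly interactions suppress density fluctuations. In one dimension its large deviation function (LDF) has been computed for two long-range systems, the log-gas [1] and the one-component plasma [2].

Both are members of the family of Riesz gases [3]. This article concerns the short-range members, whose energy in a harmonic trap is
$$
\tilde E_k(\{x_i\})=\sum_{i=1}^N\frac{x_i^2}{2}+J\sum_{i<j}|x_i-x_j|^{-k},\qquad k>1,\quad J>0. \tag{1}
$$
The positions have probability density proportional to $e^{-\beta\tilde E_k}$, with $\beta>0$ fixed. Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr [4] obtained the LDF of the number $\mathcal N$ of particles in $[-W,W]$, and found that it has a third-order phase transition. Their derivation is formal. It replaces Eq. (1) by the local density functional of Ref. [5], passes to an integral over density fields, and evaluates that integral at a saddle point.

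We know of no published proof, but the literature offers a route to one. The local functional is justified by the work of Hardin, Saff and Vlasiuk on minimal energies and $\Gamma$-convergence [6, 7], which treats compact sets in any dimension. Related one-dimensional limits appear in Ref. [8]. One would then have to control the tails and pass from $\Gamma$-convergence to large deviations of the empirical measure, as in Ref. [9]. A further argument would be needed to fix the count exactly, since this constraint has empty interior in the weak topology. The large deviation principle of Ref. [10] concerns much higher temperatures, where entropy competes with energy.

We avoid all these steps by working at finite $N$. Young's inequality bounds the energy of every configuration from below by a sum of one-body terms. For a suitable choice of these terms, the bound depends on the configuration only through $\mathcal N$. Hölder's inequality shows that the bound is nearly attained on an explicit product of intervals.

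Several ingredients are classical. Grouping pairs by the difference of their labels and using convexity is standard in one dimension [8, 11]. Linearising a local functional is familiar from Thomas–Fermi theory [12], and an asymptotic form of our one-body bound is implicit in Theorem 2.1 of Ref. [6]. Placing particles near quantiles is the usual way to bound log-gas probabilities from below [13]. Our contribution is to combine these ideas into finite-$N$ inequalities that allow the density to jump at the ends of the box.

Section 2 fixes the notation and Section 3 states the results. Section 4 proves the large deviation form. Sections 5 and 6 apply the same estimates to the index and to linear statistics, and Section 7 concludes. The phase transition is analysed in the Appendix.

## 2 Properties of the density profiles and notations

Put $\alpha=k/(k+2)$ and $b=\beta N^{1+2\alpha}$. We use the scaled variables $y_i=x_i/N^\alpha$ and $w=W/N^\alpha$, and label the particles so that $y_1<\dots<y_N$. Then $\beta\tilde E_k=bE$, where
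$$
E=\frac1N\sum_i\frac{y_i^2}{2}+\frac{J}{N^{k+1}}\sum_{i<j}(y_j-y_i)^{-k}. \tag{2}
$$
A set $\mathcal A$ of ordered configurations has weight $Z(\mathcal A)=\int_{\mathcal A}e^{-bE}\,dy_1\cdots dy_N$. Its probability is $Z(\mathcal A)/Z$, where $Z$ is the total weight.

*Chemical potentials:* Let $m$ be a real function on $\mathbb R$ with finite total variation $\mathrm{TV}(m)$. Write $a=J\zeta(k)$, $A_k=(2(k+1)a)^{-1/k}$ and $u_+=\max(u,0)$. We associate with $m$ a density, a pressure and the integral of the pressure:
$$
\rho_m(y)=A_k\big(2m(y)-y^2\big)_+^{1/k},\qquad p_m=ka\,\rho_m^{k+1},\qquad \Pi[m]=\int p_m\,dy .
$$
These definitions give, at each $y$,
$$
(k+1)a\,\rho_m^k=\Big(m-\frac{y^2}{2}\Big)_+,\qquad \frac{\partial p_m}{\partial m}=\rho_m . \tag{3}
$$
Define $\mathcal E[\rho]=\int(\tfrac12y^2\rho+a\rho^{k+1})\,dy$. No relation between $\mathcal E$ and $E$ is assumed. Multiplying the first identity in Eq. (3) by $\rho_m$ and integrating gives
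$$
\mathcal E[\rho_m]=\int m\rho_m\,dy-\Pi[m]. \tag{4}
$$

*Unconstrained profile:* For a constant $m=\mu\ge0$, the mass of $\rho_\mu$ is
$$
M(\mu)=\Big(\frac{2\mu}{l_0^2}\Big)^{1/(2\alpha)},\qquad l_0=\Big(A_k\,B\big(\tfrac12,1+\tfrac1k\big)\Big)^{-\alpha}, \tag{5}
$$
where $B$ is the Beta function. It equals one at $\mu_0=l_0^2/2$. We write $\rho_{\rm uc}=\rho_{\mu_0}$.

*Constrained profile:* Fix $w>0$ and split $M=M_{\rm in}+M_{\rm out}$ into the masses inside and outside $[-w,w]$. These increase continuously and strictly from $0$ to $\infty$, on $\mu\ge0$ and $\mu\ge w^2/2$ respectively. Each $c\in[0,1]$ therefore determines $\bar\mu^*\ge0$ and $\mu^*\ge w^2/2$, continuously in $c$, through
$$
M_{\rm in}(\bar\mu^*)=c,\qquad M_{\rm out}(\mu^*)=1-c. \tag{6}
$$
Let $m^*$ equal $\bar\mu^*$ on $[-w,w]$ and $\mu^*$ elsewhere. We set
$$
\varrho^*=\rho_{m^*},\qquad \bar l=\sqrt{2\bar\mu^*},\qquad l=\sqrt{2\mu^*}.
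$$

*Error terms:* For $N\ge2$ put
$$
\eta_N=\begin{cases}N^{1-k},&1<k<2,\\ N^{-1}\log N,&k=2,\\ N^{-1},&k>2.\end{cases}
$$
With $C$ denoting constants independent of $N$, we have
$$
\frac1N\le\sum_{r\ge1}r^{-k}\min\Big(\frac rN,1\Big)\le C\eta_N,\qquad N\log N\le Cb\,\eta_N. \tag{7}
$$
For the first estimate, split the sum at $r=N$. The second holds because $2\alpha>k-1$ for $1<k<2$, $2\alpha=1$ for $k=2$, and $2\alpha>1$ for $k>2$.

## 3 Summary of the main results

Throughout, $k>1$ and $J,\beta,w>0$ are fixed and $W=wN^\alpha$. In probabilities, $c$ ranges over $\{0,1/N,\dots,1\}$.

**Theorem 1 (large deviation form).** *There is $C=C(k,J,\beta,w)$ such that, for all $N\ge2$ and all $c$,*
$$
\left|\frac{\log \mathrm{Prob}[\mathcal N=cN]}{\beta N^{(3k+2)/(k+2)}}+\Phi(c,w)\right|\le C\eta_N, \tag{8}
$$
*where $\Phi(c,w)=\mathcal E[\varrho^*]-\mathcal E[\rho_{\rm uc}]$. Explicitly,*
$$
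\begin{aligned}
\Phi(c,w)={}&\frac{k+2}{2(3k+2)}\Big[c\,\bar l^{\,2}+(1-c)\,l^2-l_0^2\Big]\\
&+\frac{k^2A_k\,w}{(k+1)(3k+2)}\Big[(l^2-w^2)_+^{1+1/k}-(\bar l^{\,2}-w^2)_+^{1+1/k}\Big].
\end{aligned} \tag{9}
$$

The theorem includes the empty box $c=0$ and the full box $c=1$. To compare with Ref. [4], let $I(\cdot\,;\cdot,\cdot)$ be the regularised incomplete Beta function. For $0<c<1$, Eq. (6) reads
$$
c=\Big(\frac{\bar l}{l_0}\Big)^{1/\alpha}I\Big(\min\Big(1,\frac{w^2}{\bar l^{\,2}}\Big);\tfrac12,1+\tfrac1k\Big),\qquad
1-c=\Big(\frac{l}{l_0}\Big)^{1/\alpha}\Big[1-I\Big(\frac{w^2}{l^2};\tfrac12,1+\tfrac1k\Big)\Big].
$$
Using these relations to eliminate $I$ from Eqs. (36)–(38) of Ref. [4] gives Eq. (9) term by term.

*Conditioned profiles:* The deviation is realised by the density $\varrho^*$.

**Theorem 2.** *For every function $g$ of finite total variation and every $\delta>0$, there is $\gamma>0$ such that, for all large $N$ and all $c$,*
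$$
\mathrm{Prob}\Big[\,\Big|\frac1N\sum_i g(y_i)-\int g\varrho^*dy\Big|\ge\delta\ \Big|\ \mathcal N=cN\Big]\le e^{-\gamma b}.
$$

Put $c^*(w)=\int_{-w}^w\rho_{\rm uc}\,dy$ and $\bar c(w)=(w/l_0)^{1/\alpha}$. For $w<l_0$ we have $0<\bar c<c^*<1$, and $\varrho^*$ takes the three shapes found in Ref. [4]:

- (I) For $c<\bar c$, it vanishes on $\bar l<|y|<w$.
- (II) For $\bar c<c<c^*$, it fills the box and jumps up on leaving it.
- (III) For $c>c^*$, it fills the box and jumps down on leaving it.

*Properties of the LDF:* The remaining statements follow from Theorem 1 by calculus.

**Theorem 3.** *(a) The function $\Phi(\cdot,w)$ is strictly convex, and is positive except for a zero at $c^*$. Moreover $\langle\mathcal N\rangle/N\to c^*$.*

*(b) Let $w<l_0$, $\theta=I(w^2/l_0^2;\frac12,\frac1k)$ and $\mathcal V=\theta(1-\theta)$. Then*
$$
\Phi(c^*+\kappa,w)=\frac{\alpha l_0^2}{2\mathcal V}\,\kappa^2+O(|\kappa|^3).
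$$
*If $\kappa=c-c^*\to0$ and $\kappa^2/\eta_N\to\infty$, then*
$$
\log\mathrm{Prob}[\mathcal N=cN]\sim-\frac{N^2\kappa^2}{2\sigma_N^2},\qquad \sigma_N^2=\frac{\mathcal V}{\beta\alpha l_0^2}\,N^{(2-k)/(2+k)}. \tag{10}
$$

*(c) On $0<c<1$, $w>0$, the function $\Phi$ is $C^2$, and it is real analytic off the line $c=\bar c(w)$. For $w<l_0$, the derivative $\partial_c^3\Phi$ has a finite limit as $c\uparrow\bar c$, whereas*
$$
\partial_c^3\Phi\sim\frac{2^{1+1/k}A_k}{kw}\Big(\frac{\alpha w^2}{\bar c}\Big)^{2+1/k}(c-\bar c)^{1/k-1}\qquad\text{as }c\downarrow\bar c. \tag{11}
$$
*At fixed $c\in(0,1)$, the derivative $\partial_w^3\Phi$ has a finite limit as $w\downarrow\bar w=l_0c^\alpha$, and diverges like a negative multiple of $(\bar w-w)^{1/k-1}$ as $w\uparrow\bar w$.*

From the quadratic expansion in (b), Ref. [4] also predicts that typical fluctuations are Gaussian with variance $\sigma_N^2$, with reservations for $k\ge2$. That prediction concerns a finer scale than the large deviation form resolves, and we do not prove it.

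## 4 Derivation of the number distribution

The proof rests on the following pair of estimates.

**Lemma.** *Let $N\ge2$ and $\sup|m|+\mathrm{TV}(m)\le K$. There is $C=C(k,J,\beta,K)$ with the following properties.*

*(i) If $\frac1N\sum_i m(y_i)\ge s$ throughout $\mathcal A$, then*
$$Z(\mathcal A)\le e^{-b(s-\Pi[m]-C\eta_N)}.$$

*(ii) Suppose $\int\rho_m=1$, and put $F(y)=\int_{-\infty}^y\rho_m$. Let $\mathcal B$ be the set of configurations with $i-1<NF(y_i)<i-1+\frac1N$ for all $i$. Then*
$$Z(\mathcal B)\ge e^{-b(\mathcal E[\rho_m]+C\eta_N)}.$$

*Proof.* Write $\rho=\rho_m$. It is bounded by $C$ and vanishes outside $[-L,L]$, where $L=\sqrt{2K}$. By Eq. (3), $\mathrm{TV}(\rho^k)\le C$.

Set $y_j=+\infty$ for $j>N$. For a given $r\ge1$, consider the intervals $\Delta_i=[y_i,y_{i+r})$, $1\le i\le N$. Sorted by the residue of $i$ modulo $r$, they form $\min(r,N)$ families, each consisting of disjoint intervals. The interaction term in Eq. (2) is
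$$
J\sum_{r\ge1}U_r,\qquad U_r=N^{-k-1}\sum_i|\Delta_i|^{-k},
$$
where unbounded intervals contribute zero.

*(i) Young's inequality:* Let $h_i=\inf_{\Delta_i}\rho$. In the inequality $X^{k+1}\ge(k+1)Xh_i^k-kh_i^{k+1}$, take $X=r/(N|\Delta_i|)$ and multiply by $|\Delta_i|$. This gives
$$
\Big(\frac rN\Big)^{k+1}|\Delta_i|^{-k}\ \ge\ (k+1)\frac rN\,h_i^k-k\int_{\Delta_i}\rho^{k+1}.
$$
The same holds for unbounded $\Delta_i$, since then $h_i=0$.

Within one family, the integrals add up to at most $\int\rho^{k+1}$, and the differences $\rho(y_i)^k-h_i^k$ add up to at most $\mathrm{TV}(\rho^k)$. Summing over $i$ and dividing by $r^{k+1}$, we find
$$
U_r\ge r^{-k}\Big[\frac{k+1}{N}\sum_i\rho(y_i)^k-k\int\rho^{k+1}-C\min\Big(\frac rN,1\Big)\Big].
$$
Now sum over $r$, multiply by $J$ and add the trap energy. By Eqs. (3) and (7) and the identity $v+(m-v)_+=m+(v-m)_+$, every configuration satisfies
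$$
E\ \ge\ \frac1N\sum_i m(y_i)-\Pi[m]-C\eta_N+\frac1N\sum_i\Big(\frac{y_i^2}{2}-m(y_i)\Big)_+. \tag{12}
$$
Since $b/N\ge\beta$, the last sum contributes to $Z(\mathcal A)$ a factor of at most
$$
\Big(\int e^{-\beta(y^2/2-K)_+}dy\Big)^N\le e^{CN}.
$$
By Eq. (7), this proves (i).

*(ii) Hölder's inequality:* On $\mathcal B$, each bounded $\Delta_i$ has $\rho$-mass at least $(1-\frac1N)\frac rN$. Hence
$$
\Big(1-\frac1N\Big)^{k+1}\Big(\frac rN\Big)^{k+1}\le\Big(\int_{\Delta_i}\rho\Big)^{k+1}\le|\Delta_i|^k\int_{\Delta_i}\rho^{k+1}.
$$
Dividing by $|\Delta_i|^k$ and summing over the families gives $U_r\le(1+C/N)\,r^{-k}\int\rho^{k+1}$.

For the trap energy, consider the intervals $D_i=\{y:i-1<NF(y)<i\}$. They are disjoint, lie in $[-L,L]$ and have mass $1/N$ each. Since $y_i\in D_i$ and $y^2/2$ varies by at most $L|D_i|$ on $D_i$,
$$
\frac1N\sum_i\frac{y_i^2}{2}\le\int\frac{y^2}{2}\rho\,dy+\frac{2L^2}{N}.
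$$
Thus $E\le\mathcal E[\rho]+C/N$ on $\mathcal B$. Finally, $\mathcal B$ is a product of $N$ intervals of $\rho$-mass $N^{-2}$, so its volume is at least $(CN^2)^{-N}$. By Eq. (7), this proves (ii). ∎

*Proof of Theorem 1:* Take $m=m^*$, for which $K$ can be chosen independently of $c$. On the event $\{\mathcal N=cN\}$,
$$
\frac1N\sum_i m^*(y_i)=c\bar\mu^*+(1-c)\mu^*=\int m^*\varrho^*dy .
$$
Part (i) applies with this value of $s$, and $s-\Pi[m^*]=\mathcal E[\varrho^*]$ by Eq. (4).

The event also contains $\mathcal B$. Indeed, the numbers $NF(\pm w)=N(1\pm c)/2$ are multiples of $\frac12$, while $NF(y_i)\in(i-1,i-\frac12)$ on $\mathcal B$. So $y_i$ lies in the box exactly when $i-\frac34$ lies between these two numbers, which happens for $cN$ values of $i$. The two parts of the Lemma therefore give
$$
\big|\,b^{-1}\log Z(\mathcal N=cN)+\mathcal E[\varrho^*]\,\big|\le C\eta_N. \tag{13}
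$$
With $m=\mu_0$ and no constraint, they give $|b^{-1}\log Z+\mathcal E[\rho_{\rm uc}]|\le C\eta_N$. Subtracting proves Eq. (8).

It remains to evaluate $\mathcal E$. On an interval where $m$ is constant, Eq. (3) gives $dp_m/dy=-y\rho_m$ and $m\rho_m=\frac12y^2\rho_m+\frac{k+1}{k}p_m$. Consequently
$$
(3k+2)\Big(\frac{y^2}{2}\rho_m+a\rho_m^{k+1}\Big)=(k+2)\,m\rho_m-k\,\frac{d}{dy}(y\,p_m). \tag{14}
$$
Integrating over the box and the two half-lines, we obtain
$$
(3k+2)\,\mathcal E[\varrho^*]=(k+2)\big[c\bar\mu^*+(1-c)\mu^*\big]+2kw\big[p_{m^*}(w^+)-p_{m^*}(w^-)\big].
$$
Likewise $(3k+2)\mathcal E[\rho_{\rm uc}]=(k+2)\mu_0$. Inserting $p_m=\frac{kA_k}{2(k+1)}(2m-y^2)_+^{1+1/k}$ yields Eq. (9). ∎

*Behaviour near $c^*$ (proof of Theorem 3(a) and (b)):* Write $\mathcal E[\varrho^*]=\mathcal E_{\rm in}+\mathcal E_{\rm out}$, where, as in Eq. (4),
$$
\mathcal E_{\rm in}=c\bar\mu^*-\int_{|y|\le w}p_{\bar\mu^*}\,dy,\qquad
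\mathcal E_{\rm out}=(1-c)\mu^*-\int_{|y|>w}p_{\mu^*}\,dy .
$$
The derivatives $M_{\rm in}'$ and $M_{\rm out}'$ are the integrals of $\frac{2A_k}{k}(2\mu-y^2)^{1/k-1}$ over the parts of $\{y^2<2\mu\}$ inside and outside the box. They are continuous and positive wherever the corresponding mass is positive. So $\bar\mu^*$ and $\mu^*$ are $C^1$ in $c\in(0,1)$.

When we differentiate $\mathcal E_{\rm in}$ and $\mathcal E_{\rm out}$, the terms containing derivatives of the chemical potentials cancel by Eqs. (3) and (6). This leaves $\partial_c\mathcal E_{\rm in}=\bar\mu^*$ and $\partial_c\mathcal E_{\rm out}=-\mu^*$, so
$$
\partial_c\Phi=\bar\mu^*-\mu^*,\qquad \partial_c^2\Phi=\frac1{M_{\rm in}'(\bar\mu^*)}+\frac1{M_{\rm out}'(\mu^*)}>0. \tag{15}
$$
At $c=c^*$ we have $\varrho^*=\rho_{\rm uc}$, so $\Phi=0$. Also $\bar\mu^*<\mu_0<\mu^*$ for $c<c^*$, and both inequalities are reversed for $c>c^*$. Hence $\Phi>0$ away from $c^*$. Since $c$ takes only $N+1$ values, Theorem 1 shows that $\mathcal N/N\to c^*$ in probability, and therefore in mean. This proves (a).

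For $w<l_0$, both chemical potentials equal $\mu_0$ at $c^*$. There $M'=1/(\alpha l_0^2)$ by Eq. (5), while $M_{\rm in}'=\theta M'$ and $M_{\rm out}'=(1-\theta)M'$. Thus $\partial_c^2\Phi(c^*,w)=\alpha l_0^2/\mathcal V$. Since $\Phi$ is analytic near $c^*$ (see the Appendix), the expansion in (b) follows. Inserting it in Eq. (8) gives Eq. (10). ∎

## 5 Index distribution

The index $\mathcal I$ is the number of particles in $(-\infty,W]$, where now $w=W/N^\alpha$ may be any fixed real number. Let $m$ equal $\bar l^{\,2}/2$ on $(-\infty,w]$ and $l^2/2$ on $(w,\infty)$, with the constants chosen so that $\rho_m$ has masses $c$ and $1-c$ there. On a half-line of mass zero, take $m=0$.

Then $\frac1N\sum_i m(y_i)=\int m\rho_m$ on $\{\mathcal I=cN\}$. This event contains $\mathcal B$, because $NF(w)=cN$. As before, the Lemma gives
$$
\big|\,b^{-1}\log\mathrm{Prob}[\mathcal I=cN]+\Psi(c,w)\,\big|\le C\eta_N,\qquad \Psi=\mathcal E[\rho_m]-\mathcal E[\rho_{\rm uc}],
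$$
uniformly in $c$. Integrating Eq. (14) now produces one boundary term instead of two. Hence $\Psi$ is given by Eq. (9), with the new $\bar l$ and $l$ and with the second line halved. The expression printed in the arXiv version of Ref. [4] differs from this in one prefactor and one sign, apparently through misprints.

## 6 Linear statistics

To prove Theorem 2, we add the test function to the chemical potential. Let $\mathcal A$ be the event that $\mathcal N=cN$ and $\frac1N\sum_i g(y_i)\ge\int g\varrho^*+\delta$. Take $m=m^*+tg$ with $0<t\le1$. On $\mathcal A$,
$$
\frac1N\sum_i m(y_i)\ge\int m^*\varrho^*+t\int g\varrho^*+t\delta .
$$
The derivative $\partial p_m/\partial m=\rho_m$ is Hölder continuous in $m$ with exponent $1/k$, and all the densities involved vanish outside a fixed interval. Therefore
$$
\Pi[m]\le\Pi[m^*]+t\int g\varrho^*+Ct^{1+1/k},
$$
with $C$ independent of $c$ and $t$. Part (i) of the Lemma and Eqs. (4) and (13) give
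$$
\frac{Z(\mathcal A)}{Z(\mathcal N=cN)}\le\exp\big[-b\,(t\delta-Ct^{1+1/k}-C\eta_N)\big].
$$
Fix $t$ so that $Ct^{1/k}\le\delta/2$, and repeat the argument with $-g$. This proves Theorem 2 with $\gamma=t\delta/4$. ∎

## 7 Conclusions

We have proved the large deviation form of Ref. [4] for every $k>1$ and every fixed temperature and scaled box size, uniformly in the count. The local density functional need not be established first. It emerges from Young's inequality on one side and Hölder's on the other, and its coefficient $\zeta(k)=\sum_r r\cdot r^{-k-1}$ comes from the $r$ families of $r$-th neighbours.

The error $\eta_N$ is too large to resolve fluctuations of $\mathcal N$ of size $\sigma_N$. Proving the variance and the Gaussian limit law predicted for $1<k<2$ would require finer estimates.

## Appendix. Non-analytic behaviour of the LDF

We prove Theorem 3(c). Put $t=\mu-w^2/2$. The substitution $y^2=w^2+2tu$ gives
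$$
M_{\rm out}(\mu)=t_+^{1+1/k}\,q(t,w),\qquad q(t,w)=2^{1+1/k}A_k\int_0^1\frac{(1-u)^{1/k}}{\sqrt{w^2+2tu}}\,du. \tag{A.1}
$$
The function $q$ is analytic for $w>0$ and $t>-w^2/2$. Recall also that $M_{\rm in}=M-M_{\rm out}$.

By the implicit function theorem, $\mu^*$ is analytic in $(c,w)$ for $0<c<1$. So is $\bar\mu^*$, except where $\bar\mu^*=w^2/2$, that is, on the line $c=\bar c(w)$. Integrating Eq. (14) over each region shows that $\mathcal E_{\rm out}$ is analytic throughout, and that $\mathcal E_{\rm in}$ is analytic off this line. It remains to study $\mathcal E_{\rm in}$, whose definition makes sense for every $c>0$.

*Varying $c$ at fixed $w$:* The second derivative $\partial_c^2\mathcal E_{\rm in}=1/M_{\rm in}'(\bar\mu^*)$ is continuous. For $c\le\bar c$, Eqs. (5) and (14) give $\mathcal E_{\rm in}=\mathcal E[\rho_{\rm uc}]\,c^{1+2\alpha}$, whose third derivative has a finite limit at $\bar c$.

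As $c\downarrow\bar c$, we have
$$
t=\bar\mu^*-\frac{w^2}{2}\sim\lambda(c-\bar c),\qquad \lambda=\frac1{M'(w^2/2)}=\frac{\alpha w^2}{\bar c}.
$$
Since $q(0,w)=2^{1+1/k}A_k\,k/((k+1)w)$, Eq. (A.1) yields
$$
\partial_c^3\mathcal E_{\rm in}=-\frac{M_{\rm in}''(\bar\mu^*)}{M_{\rm in}'(\bar\mu^*)^3}\sim\lambda^3\,\frac{2^{1+1/k}A_k}{kw}\,t^{1/k-1}.
$$
This proves Eq. (11).

*Varying $w$ at fixed $c$:* Rescaling $y$ by $w$ gives
$$
\mathcal E_{\rm in}(c,w)=w^{2+1/\alpha}f(z),\qquad z=c\,w^{-1/\alpha},\qquad f=\mathcal E_{\rm in}(\cdot,1).
$$
Since $f$ is $C^2$, the function $\Phi$ is jointly $C^2$. For $w>\bar w$, the energy $\mathcal E_{\rm in}$ does not depend on $w$, so $\partial_w^3\Phi$ has a finite limit as $w\downarrow\bar w$. As $w\uparrow\bar w$, the chain rule gives
$$
\partial_w^3\Phi=-w^{2+1/\alpha}\Big(\frac{z}{\alpha w}\Big)^3f'''(z)+O(1).
$$
Here $z-\bar c(1)$ is asymptotic to a positive multiple of $\bar w-w$. By the previous paragraph, $f'''(z)$ is then asymptotic to a positive multiple of $(\bar w-w)^{1/k-1}$. ∎
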